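# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR DENSITY ESTIMATION WITH AGGREGATED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linton and Whang estimate an individual-level density from family totals by inverting a root of an empirical characteristic function. We give a short proof of their central limit theorem for algebraically decaying characteristic functions. One pointwise inequality controls all the nonlinear terms, and Plancherel's identity handles the linear one. The root may be the one implicit in their argument or a data-based version. When the kernel's Fourier transform has bounded support, we need only a subset of their assumptions. Without that restriction the theorem as stated in their 2000 paper is false. We prove it for general kernels under two further tail conditions, and show that neither can be dropped.

**Keywords:** Aggregated data; asymptotic normality; deconvolution; empirical characteristic function.

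**JEL Nos.:** C13, C14.

## 1 INTRODUCTION

Surveys often record a household total when the object of interest is an individual. Recovering the individual density is then a nonlinear deconvolution problem. Linton and Whang (2000, 2002), henceforth LW, proposed a kernel estimator that allows for a component shared within the family. Their Theorem 1 states that it is asymptotically normal when the characteristic functions decay algebraically. Our citations refer to the 2000 discussion paper; we have not compared it with the journal text.

LW expand the estimator to second order and bound four error terms separately. They treat the linear term by integration by parts, a Bochner-type lemma and Lyapunov's condition. Their error bounds use uniform convergence of the empirical characteristic function on the whole line, their (58). That convergence fails, because the empirical function is almost periodic and its target vanishes at infinity.

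We replace the expansion by one inequality, which holds whether the sampling error is small or large. Its integral is controlled by the variance of a sample mean, so no uniform convergence of the empirical characteristic function is needed. We replace the analysis of the deconvolution kernel by convergence in $L^2$, so no derivative of the characteristic functions is needed either. If the kernel's Fourier transform has bounded support, this proves LW's theorem with nothing added. For general kernels their statement is false, and we prove it under two tail conditions.

The estimator, its linear approximation and the variance formula are due to LW. The limit theorem for linear deconvolution goes back to Fan (1991); see also Fan and Liu (1997), and van Es and Gugushvili (2008) for a proof along the route just described. The $L^2$ argument that we use instead is standard Fourier analysis. Van Es, Gugushvili and Spreij (2007) bound a quadratic remainder in mean in the related decompounding problem, on an event where the error is uniformly small. Splitting cases according to whether the error exceeds the signal follows Neumann (1997). Meister (2007) and Duval and Kappus (2017) obtain convergence rates for grouped data without a family component, and discuss the choice of root. We know of no other proof of LW's theorem.

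Section 2 defines the estimator, Section 3 states the results, and Section 4 comments on LW's other theorems. Proofs are in the appendix. The symbols $\Longrightarrow$ and $\stackrel{p}{\to}$ mean convergence in distribution and in probability, and "w.p.a.1" means "with probability approaching one".

## 2 MODEL SPECIFICATION AND ESTIMATION

Fix a family size $r\ge2$. Member $j$ of family $i$ has the value $X_{ij}=X_{0ij}+\varepsilon_i$. The $X_{0ij}$ are i.i.d., the $\varepsilon_i$ are i.i.d., and the two arrays are independent. Only the totals $\overline X_i=\sum_{j=1}^rX_{ij}$, $i=1,\dots,n$, are observed. The characteristic functions satisfy

$$\phi_X(t)=\phi_{X_0}(t)\phi_\varepsilon(t),\qquad \phi_{\overline X}(t)=\phi_{X_0}(t)^r\phi_\varepsilon(rt).\tag{1}$$

Let $\widehat\phi_{\overline X}(t)=n^{-1}\sum_j e^{it\overline X_j}$. Let $\widehat\phi_\varepsilon$ be a continuous estimator of $\phi_\varepsilon$, which may depend on the same data. Take $\widehat\phi_{X_0}(t)$ to be an $r$th root of

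$$Q(t)=\widehat\phi_{\overline X}(t)/\widehat\phi_\varepsilon(rt),$$

and put $\widehat\phi_X=\widehat\phi_{X_0}\widehat\phi_\varepsilon$. Given a kernel $K$ with Fourier transform $\phi_K$ and a bandwidth $h\to0$, LW's estimator is

$$\widehat f_X(x)=\frac1{2\pi}\int \operatorname{Re}\big\{e^{-itx}\phi_K(th)\widehat\phi_X(t)\big\}\,dt.\tag{2}$$

We also allow a *trimmed* version, which sets $\widehat\phi_{X_0}(t)=0$ whenever $|\widehat\phi_{\overline X}(t)|\ge2^r|\widehat\phi_\varepsilon(rt)|$. Trimming ensures that $|\widehat\phi_{X_0}|\le2$.

### 2.1 Choice of the Root

Suppose $\phi_{X_0}$ has no zeros, and let $\theta(t)$ be its continuous argument with $\theta(0)=0$. Given a *guide* $\vartheta(t)$, we select the root of $Q(t)$ with argument in $(\vartheta(t)-\pi/r,\ \vartheta(t)+\pi/r]$.

LW do not name a branch. Their expansion (52)–(53) continues the root along the segment from $\phi_{X_0}(t)^r$ to $Q(t)$, which amounts to taking $\vartheta=\theta$. For symmetric $X_0$ this is the principal root.

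In general $\theta$ is unknown, but a guide can be computed from the data. On the grid $t_j=j/\ln n$, $|j|\le(\ln n)^2$, define

$$\vartheta(0)=0,\qquad \vartheta(t_j)-\vartheta(t_{j-1})=r^{-1}\operatorname{Arg}\{Q(t_j)/Q(t_{j-1})\}.\tag{3}$$

Elsewhere give $\vartheta$ its value at the nearest grid point. If (3) is undefined, take $\vartheta=0$. Our theorem covers both guides.

## 3 ASYMPTOTIC PROPERTIES

### 3.1 Density Estimation

**Assumption A.**

(i) As $t\to\infty$, $t^{\beta_1}\phi_{X_0}(t)\to A_1\ne0$ and $t^{\beta_2}\phi_\varepsilon(t)\to A_2\neq0$, where $\beta_1,\beta_2\ge1$.

(ii) Neither $\phi_{X_0}$ nor $\phi_\varepsilon$ has a real zero.

(iii) $\phi_K$ is real and even. For some integer $k\ge0$, it and its first $k+2$ derivatives are bounded and integrable, $\phi_K(0)=1$, and $\phi_K(t)=1+O(|t|^k)$ as $t\to0$.

(iv) $\int|\phi_K(t)||t|^{(2r-1)\beta_1}dt<\infty$.

(v) The density $f_X$ is $k$ times continuously differentiable in a neighbourhood of $x$.

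**Assumption E.** $\Delta_n:=\sup_t|\widehat\phi_\varepsilon(t)-\phi_\varepsilon(t)|=O_p(n^{-\alpha/2})$ for some $\alpha\in(0,1]$.

**Assumption R.** $\sup_t|\vartheta(t)-\theta(t)|\le\pi/(2r)$ w.p.a.1.

**Assumption T.**

(i) $\int|\phi_K(t)||t|^{(2r-1)\beta_1+\beta_2}dt<\infty$.

(ii) At least one of the following holds: $\phi_K$ has bounded support; $\sup_t|\widehat\phi_\varepsilon(t)/\phi_\varepsilon(t)-1|\stackrel p\to0$; the estimator is trimmed.

**Remark.** Assumptions A and E follow from LW's Assumptions A and E1, and R is automatic for their root. Both parts of T are automatic when $\phi_K$ has bounded support. For other kernels T is an additional assumption.

Put $\nu=(r-1)\beta_1$ and $f_X^*(x)=\int K(u)f_X(x-hu)\,du$. Define

$$\sigma_n^2=\frac{\sigma^2}{nh^{2\nu+1}},\qquad \sigma^2=\frac{f_{\overline X}(x)\,r^{2(\beta_2-1)}}{2\pi|A_1|^{2(r-1)}}\int|\phi_K(t)|^2|t|^{2\nu}dt.\tag{4}$$

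This is LW's variance, written with $|A_1|$ because $A_1$ may be complex. As their normalization also requires, $x$ is a point with $f_{\overline X}(x)>0$.

**Theorem 1** *Let Assumptions A, E, R and T hold. (a) If*

$$nh^{\max\{2\beta_2/\alpha,\ 2r\beta_1+2\beta_2+1\}}\to\infty\quad\text{and}\quad n^{1-\alpha}h^{2\nu-1}\to0,\tag{5}$$

*then*

$$\frac{\widehat f_X(x)-f_X^*(x)}{\sigma_n}\Longrightarrow N(0,1).$$

*(b) If in addition $nh^{2\nu+2k+1}\to0$, the same limit holds with $f_X(x)$ in place of $f^*_X(x)$.*

**Remarks.** 1. LW's bandwidth conditions imply (5). Their maximum is over $2r\beta_1/\alpha$, $(2\beta_2+1)/\alpha$ and $2r\beta_1+2\beta_2+1$, and their second condition is the same as ours.

2. It matters that A(v) is local. Part (b) requires $k>\beta_1+\beta_2$, whereas LW's globally bounded $k$th derivative forces $k\le\beta_1+\beta_2-1$. To see this, take a smooth bump $\chi\ge0$ supported in $[1,2]$. Then $\int\phi_X(t)\chi(th)dt$ has exact order $h^{\beta_1+\beta_2-1}$ by A(i). Under global smoothness it is $O(h^k)$, since the inverse transform of $\chi$ has no nonzero moments. The local version does have content: it applies, for example, to Laplace components at any $x\ne0$.

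Assumption R can be met without knowledge of $\theta$ and without moment conditions.

**Lemma 2** *Under Assumptions A(i)–(ii) and E, the guide (3) satisfies Assumption R.*

### 3.2 The Tail Conditions

Neither part of Assumption T can be omitted from Theorem 1.

**Proposition 3** *Let $r=2$, $x=0$, $\phi_{X_0}(t)=\phi_\varepsilon(t)=(1+t^2)^{-1}$, and $h=n^{-\kappa}$ with $5/66<\kappa<1/13$. Use the untrimmed principal root. Both examples below satisfy every hypothesis of LW's Theorem 1(a), with $\alpha=1$ and $k=2$.*

*(a) If $\phi_K(t)=e^{-t^2/2}$ and $\widehat\phi_\varepsilon(t)=\phi_\varepsilon(t)e^{-t^4/n}$, then T(i) holds but $\widehat f_X(0)=+\infty$.*

*(b) If $\phi_K(t)=(1+t^2)^{-4}$ and $\widehat\phi_\varepsilon=\phi_\varepsilon$, then T(ii) holds but $\{\widehat f_X(0)-f_X^*(0)\}/\sigma_n$ is not tight.*

## 4 CONCLUSIONS AND EXTENSIONS

Under algebraic decay and Assumption T, the limit theorem reduces to a pointwise inequality and a central limit theorem for bounded variables. We have not treated variance estimation or LW's other three limit theorems. Those three need new statements before they can usefully be reproved.

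In the two regression theorems the hypotheses conflict. Setting $s=0$ in LW's Assumption B(i) gives $\rho_1=\beta_1$, while their Theorem 4 assumes $\rho_1>\beta_1$. The same substitution in D(i) gives $b^*=a^*$, while their Theorem 10 assumes $b^*>a^*$.

Their Theorem 7, on exponential decay, permits normal components, $\alpha=3/4$, and bandwidths for which its normalizing standard deviation is $o(n^{-3/8})$. It then cannot hold for both $\widehat\phi_\varepsilon=\phi_\varepsilon$ and $\widehat\phi_\varepsilon=(1+n^{-3/8})\phi_\varepsilon$, because the two estimates differ by the factor $(1+n^{-3/8})^{1-1/r}$.

## APPENDIX

We write $a\lesssim b$ if $a\le Cb$ for a nonrandom $C$ independent of $n$ and of the frequency, and $a\asymp b$ if also $b\lesssim a$. We may assume $h\le1$. By continuity and A(i)–(ii),

$$|\phi_{X_0}(t)|\asymp(1+|t|)^{-\beta_1},\qquad|\phi_\varepsilon(t)|\asymp|\phi_\varepsilon(rt)|\asymp(1+|t|)^{-\beta_2}.\tag{6}$$

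In particular $\phi_X$ and $\phi_{\overline X}$ are integrable, so $f_X$ and $f_{\overline X}$ are bounded and continuous. The relative errors $U=\widehat\phi_{\overline X}/\phi_{\overline X}-1$ and $V=\widehat\phi_\varepsilon/\phi_\varepsilon-1$ satisfy

$$E|U(t)|^2\le\frac1{n|\phi_{\overline X}(t)|^2},\qquad|\phi_\varepsilon(t)|\,\{|V(t)|+|V(rt)|\}\lesssim\Delta_n.\tag{7}$$

Call $t$ *regular* if $|V(t)|\le1/2$ and $|V(rt)|\le1/2$.

**Lemma 4** *Assume A(i)–(ii). On the event in Assumption R, if $t$ is regular or $|\widehat\phi_{X_0}(t)|\le2$, then*

$$\Big|\widehat\phi_X(t)-\phi_X(t)-\frac1r\phi_X(t)U(t)\Big|\lesssim|\phi_X(t)||U(t)|^2+\Delta_n.\tag{8}$$

**Proof of Lemma 4.** If $t$ is not regular, (7) gives $|\phi_\varepsilon(t)|\lesssim\Delta_n$. Hence $|\phi_X|\lesssim\Delta_n$ and $|\widehat\phi_X|\le2(|\phi_\varepsilon|+\Delta_n)\lesssim\Delta_n$. Since $|U|\le1+|U|^2$, (8) follows.

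If $t$ is regular, then unless the root is trimmed to zero,

$$\widehat\phi_X(t)/\phi_X(t)=(1+U(t))^{1/r}\,(1+V(rt))^{-1/r}\,(1+V(t))\tag{9}$$

for some determination of the powers. When $|U|>1/2$, the ratio has modulus at most $3(1+|U|)\lesssim|U|^2$, whatever the determination. So each term on the left of (8) is $\lesssim|\phi_X||U|^2$.

When $|U|\le1/2$, there is no trimming, because $|Q|\le3<2^r$. The principal powers give a root whose argument is within $\pi/(3r)$ of $\theta$, and hence within $5\pi/(6r)$ of $\vartheta$. This is therefore the selected root. By Taylor's theorem, (9) equals $1+U/r+O(|U|^2+|V(t)|+|V(rt)|)$. Multiply by $\phi_X$ and use (7). ■

**Proof of Theorem 1.** Define

$$L_n=\frac1{2\pi r}\int e^{-itx}\phi_K(th)\phi_X(t)U(t)\,dt,$$

which is real by conjugate symmetry.

*The remainder.* By T(ii), Lemma 4 applies w.p.a.1 at every $t$ with $\phi_K(th)\ne0$. This is immediate in the last two cases of T(ii). In the first case, (7) and (5) give $|V(t)|+|V(rt)|\lesssim\Delta_nh^{-\beta_2}\stackrel p\to0$, uniformly over those $t$.

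Since $f_X^*(x)=(2\pi)^{-1}\int e^{-itx}\phi_K(th)\phi_X(t)dt$, integrating (8) gives, w.p.a.1,

$$|\widehat f_X(x)-f_X^*(x)-L_n|\lesssim\int|\phi_K(th)||\phi_X(t)||U(t)|^2dt+\frac{\Delta_n}h .$$

By (6), (7) and T(i), the integral has expectation

$$\lesssim\frac1n\int|\phi_K(th)|(1+|t|)^{(2r-1)\beta_1+\beta_2}dt\lesssim n^{-1}h^{-(2r-1)\beta_1-\beta_2-1}.$$

Markov's inequality, Assumption E and (5) now yield

$$\frac{\widehat f_X(x)-f_X^*(x)-L_n}{\sigma_n}=O_p\Big((nh^{2r\beta_1+2\beta_2+1})^{-1/2}+(n^{1-\alpha}h^{2\nu-1})^{1/2}\Big)=o_p(1).$$

*The linear term.* Put

$$\psi_h(s)=\frac{h^\nu\phi_K(s)\phi_X(s/h)}{r\,\phi_{\overline X}(s/h)},\qquad G_h(u)=\frac1{2\pi}\int e^{-isu}\psi_h(s)ds,\qquad\xi_j=G_h\Big(\frac{x-\overline X_j}h\Big).$$

The function $G_h$ is real, and the substitution $s=th$ shows that

$$\sqrt{nh^{2\nu+1}}\,L_n=\frac1{\sqrt{nh}}\sum_{j=1}^n(\xi_j-E\xi_j),\qquad E\xi_j=\frac{h^{\nu+1}}rf_X^*(x)=O(h^{\nu+1}).\tag{10}$$

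By (6), $|\psi_h(s)|\lesssim|\phi_K(s)|(1+|s|)^\nu$. This envelope lies in $L^1\cap L^2$, by A(iv) and the boundedness of $\phi_K$. By A(i), $\psi_h(s)$ converges for $s\neq0$ to a limit of modulus $r^{\beta_2-1}|A_1|^{1-r}|\phi_K(s)||s|^\nu$.

The $G_h$ are therefore uniformly bounded. By dominated convergence and Plancherel's identity, they converge in $L^2$ to a function $G$ with $f_{\overline X}(x)\int G^2=\sigma^2$. As $G_h^2\to G^2$ in $L^1$, and $f_{\overline X}$ is bounded and continuous,

$$h^{-1}E\xi_j^2=\int G_h(u)^2f_{\overline X}(x-hu)\,du\to\sigma^2.$$

Thus the normalized sum in (10) has variance tending to $\sigma^2$. Its terms are i.i.d., centred, and bounded by $C/\sqrt{nh}\to0$. Lindeberg's theorem gives $L_n/\sigma_n\Longrightarrow N(0,1)$, which proves (a).

*The bias.* The conditions of (b) force $k\ge1$. By A(iii), $|K(u)|\lesssim(1+|u|)^{-k-2}$, $\int K=1$, and $\int u^jK(u)du=0$ for $0<j<k$. Let $P$ be the Taylor polynomial of $f_X$ at $x$ of degree $k-1$. Then $|f_X(x+v)-P(x+v)|\lesssim|v|^k$ for all $v$. For small $v$ this follows from A(v), and for other $v$ from the boundedness of $f_X$. Hence $f^*_X(x)-f_X(x)=O(h^k)=o(\sigma_n)$, which proves (b). ■

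**Remarks.** 1. The proof of Lemma 4 also works with $|U|^{1+\lambda}$ in place of $|U|^2$, for $0<\lambda\le1$. Take $\lambda=r\beta_1/(r\beta_1+\beta_2)$. Under A(iv) alone, the remainder integral divided by $\sigma_n$ is then $O_p(n^{-\lambda/2}h^{-r\beta_1-1/2})$. So T(i) may be dropped if the exponent $2r\beta_1+2\beta_2+1$ in (5) is increased by $\beta_2/(r\beta_1)$.

2. If $\phi_K$ is supported in $[-d,d]$ and $E\overline X^2<\infty$, Theorem 1 also covers the continuous root that starts from the principal value at zero, as in Duval and Kappus (2017). Indeed, $D=\widehat\phi_{\overline X}-\phi_{\overline X}$ satisfies
$$E\sup_{|t|\le d/h}|D|^2\le2\int_{-d/h}^{d/h}E|DD'|\lesssim(nh)^{-1}.$$
By (5) and (6), $\sup_{|t|\le d/h}|U|\stackrel p\to0$. Our root is then given by principal powers throughout this interval w.p.a.1, and so is the continuous one.

**Proof of Lemma 2.** By (6) and (7), $\sum_jE|U(t_j)|^2\lesssim n^{-1}(\ln n)^{2r\beta_1+2\beta_2+2}\to0$ and $\max_j|V(rt_j)|\stackrel p\to0$. Hence $Q(t_j)$ has an argument $r\theta(t_j)+\delta_j$ with $\max_j|\delta_j|\stackrel p\to0$.

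By A(i), $e^{i\theta(t)}$ converges as $t\to\pm\infty$. Being continuous, $\theta$ itself has finite limits and is uniformly continuous. So w.p.a.1 all increments of $r\theta(t_j)+\delta_j$ lie in $(-\pi,\pi)$, and (3) telescopes to $\vartheta(t_j)=\theta(t_j)+(\delta_j-\delta_0)/r$. Uniform continuity and the limits at infinity now give $\sup_t|\vartheta-\theta|\stackrel p\to0$. ■

**Proof of Proposition 3.** Here $\beta_1=\beta_2=\nu=2$ and $\theta=0$. LW's bandwidth conditions reduce to $h\to0$ and $nh^{13}\to\infty$. Their Assumption A holds by inspection; its part (iv) asks that $t^6\phi_K$, $t^2\phi_K'$ and $t^4\phi_K^2$ be integrable. Their E1 requires the rate in Assumption E for derivatives up to order three, which is trivial in (b).

(a) For $j\le3$, the $j$th derivative of $1-e^{-t^4/n}$ is $O(n^{-1/2}(1+t^2))$ and that of $\phi_\varepsilon$ is $O((1+t^2)^{-1})$. So E1 holds. The integrand in (2) is

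$$\frac{(1+4t^2)^{1/2}}{1+t^2}\,e^{7t^4/n-h^2t^2/2}\;\operatorname{Re}\sqrt{\widehat\phi_{\overline X}(t)}\ \ge0 .$$

The factor before the real part tends to infinity with $|t|$. The function $\operatorname{Re}\widehat\phi_{\overline X}$ is almost periodic and equals one at zero, so it exceeds $1/2$ on a set of infinite measure. On that set $\operatorname{Re}\widehat\phi_{\overline X}^{1/2}\ge1/2$, and the integral diverges.

(b) The treatment of $L_n$ above did not use T, so $L_n/\sigma_n$ is tight. It suffices to show that $R_n/\sigma_n$ is not, where $R_n=\widehat f_X(0)-f^*_X(0)-L_n$.

Let $\rho(u)=\operatorname{Re}(\sqrt{1+u}-1-u/2)$. This function is continuous, and $|\rho(u)|\lesssim\min(|u|^2,|u|)$. Put $\tau=n^{1/12}$ and $b_n=\tau^{-11}h^{-8}$, and note that $\tau h\to\infty$. Substituting $t=\tau s$ gives

$$\frac{R_n}{b_n}=\frac1{2\pi}\int w_n(s)\rho(U(\tau s))\,ds,\qquad w_n(s)=\tau^{12}h^8\phi_K(\tau hs)\phi_X(\tau s)\to s^{-12}\quad(s\neq0).$$

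With $y=(\tau^{-2}+s^2)^{1/2}$, we have $w_n(s)\le y^{-12}$. The fourth-moment bound for a mean of bounded variables gives $\{E|U(\tau s)|^4\}^{1/4}\lesssim y^6$. Hence

$$w_n(s)\{E\rho(U(\tau s))^2\}^{1/2}\lesssim\min(1,s^{-6}),\tag{11}$$

and $R_n/b_n$ is bounded in $L^2$ by Minkowski's inequality.

For $s\ne0$, both $\phi_{\overline X}(\tau s)$ and $\phi_{\overline X}(2\tau s)$ tend to zero. Lindeberg's theorem therefore gives $U(\tau s)\Longrightarrow4s^6Z$, where $Z$ is a standard circular complex normal variable. By (11), uniform integrability and dominated convergence,

$$E\,R_n/b_n\to c:=\frac1{2\pi}\int s^{-12}\big\{E\operatorname{Re}\sqrt{1+4s^6Z}-1\big\}ds.$$

The function $\operatorname{Re}\sqrt z$ is subharmonic on $\mathbb C$, being continuous, nonnegative, and harmonic wherever it is positive. Its means over circles centred at $1$ are thus at least one, and they tend to infinity with the radius. So $c>0$.

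By the Cauchy–Schwarz inequality and the $L^2$ bound, $\Pr(R_n>cb_n/2)$ stays bounded away from zero. Finally, $b_n/\sigma_n\asymp n^{11\kappa/2-5/12}\to\infty$, because $\kappa>5/66$. ■
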